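# A Necessary and Sufficient Condition for the Strong Consistency of Least Squares Slope Estimates in Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that responses are observed according to

$$y_n=M(x_n)+\varepsilon_n\qquad(n=1,2,\ldots),\tag{1.1}$$

where $\varepsilon,\varepsilon_1,\varepsilon_2,\ldots$ are i.i.d. with $E\varepsilon=0$ and $P(\varepsilon\ne0)>0$. The variance may be infinite. Throughout, $M$ is a Borel function such that

$$M(\theta)=0,\qquad M'(\theta)=\beta>0,\qquad \sup_x|M(x)|/(1+|x|)<\infty,\tag{1.2}$$

$$\inf\{(x-\theta)M(x):\ \delta\le|x-\theta|\le1/\delta\}>0\qquad(0<\delta<1).\tag{1.3}$$

One wishes to locate $\theta$ while keeping the cost $C_n=\sum_1^n(x_i-\theta)^2$ small. Starting from a level $x_1$ independent of the errors, put

$$x_{n+1}=x_n-y_n/(nb_n).\tag{1.4}$$

If $M$ is linear and $b_n\equiv\beta$, then $\beta(x_{n+1}-\theta)=-\bar\varepsilon_n$, where a bar denotes an arithmetic mean. This is the benchmark for a scheme that must estimate $\beta$. Given bounds $0<b<\beta<B$, Lai and Robbins [13] used

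$$b_n=b\vee(\hat\beta_n\wedge B),\qquad \hat\beta_n=S_n^{-1}\sum_1^n(x_i-\bar x_n)y_i,\qquad S_n=\sum_1^n(x_i-\bar x_n)^2,\tag{1.5}$$

with $b_n$ a fixed number in $[b,B]$ as long as $S_n=0$. Improving on Anbar [1], who needed $B<2b$, they proved

**Theorem 1** ([13], Theorem 2). *If $E\varepsilon^2=\sigma^2<\infty$ and $M$ is continuously differentiable near $\theta$, then under (1.4)–(1.5), $\hat\beta_n\to\beta$ and $\beta^2C_n\sim\sigma^2\log n$ a.s. Moreover $n^{1/2}\beta(x_n-\theta)/\sigma$ is asymptotically standard normal and obeys the law of the iterated logarithm.*

Later work has gone in other directions. Wei [17] treated several dimensions with a Jacobian estimate of Venter's type [16], which requires perturbed levels. The general consistency theorem of Lai and Wei [14] assumes moments of order above two and more information than (1.4) supplies. Recently Liu [15] used an energy identity to prove consistency of the least squares estimate of the input gain in self-tuning regulators, again with moments of order above two. For errors with infinite variance, convergence of $x_n$ under prescribed step sizes has long been studied (e.g. [7]). We know of no such result for $\hat\beta_n$.

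We determine exactly which error distributions make $\hat\beta_n$ strongly consistent. For $x>0$ let

$$L(x)=E[\varepsilon^2;|\varepsilon|\le x],\qquad H(x)=E\min(\varepsilon^2,x|\varepsilon|),\qquad V(x)=\int_0^x\frac{H(t)}t\,dt,$$

and, with $0/0=0$,

$$J=E\{\varepsilon^2/V(|\varepsilon|)\}.\tag{1.6}$$

Define $c_n,\kappa_n>0$ by $c_n^2=nV(c_n)$ and $\kappa_n^2=nH(\kappa_n)$, and put $v_n=V(c_n)$. The norming $\kappa_n$ is that of Klass [11], and (1.6) resembles Erickson's test [3] for random walks with undefined mean. Our main result is

**Theorem 2.** *Assume (1.1)–(1.5).*

(i) *If $J<\infty$, then with probability 1, $x_n\to\theta$, $\hat\beta_n\to\beta$, and*

$$\beta^2C_n\sim2v_n,\qquad \sum_{k=1}^n\{\beta(x_{k+1}-\theta)+\bar\varepsilon_k\}^2=o(v_n).\tag{1.7}$$

(ii) *If $J=\infty$, then almost surely on the event $[x_n\to\theta]$,*

$$\limsup_{n\to\infty}|\hat\beta_n-\beta|\ge\min(\beta/1000,\ \beta-b,\ B-\beta).$$

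(iii) *If $E|\varepsilon|^p<\infty$ for some $p>1$, then $x_n\to\theta$ a.s. For such errors, therefore, $P(\hat\beta_n\to\beta)$ is $1$ or $0$ according as $J$ is finite or infinite.*

No symmetry or regularity of the error distribution is assumed, and $M$ need be differentiable only at $\theta$. We have not tried to optimize the constant in (ii). Convergence in probability and in law is the subject of

**Theorem 3.** *Assume (1.1)–(1.5).*

(i) *If $V$ is slowly varying, then $\hat\beta_n\to\beta$ in probability. This covers every $\varepsilon$ in the domain of attraction of the normal law, that is, every $\varepsilon$ for which $L$ is slowly varying.*

(ii) *If $L$ is slowly varying and $J<\infty$, then*

$$\beta(x_{n+1}-\theta)=-\bar\varepsilon_n+o_p(\kappa_n/n),\tag{1.8}$$

*and $n\beta(x_{n+1}-\theta)/\kappa_n$ is asymptotically standard normal.*

*Examples.* (a) If $E\varepsilon^2=\sigma^2<\infty$, then $J<\infty$, $2v_n\sim\sigma^2\log n$ and $\kappa_n^2\sim n\sigma^2$. We recover the consistency, cost and normality statements of Theorem 1 without continuous differentiability.

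(b) For Student errors with two degrees of freedom, $V(x)\sim(\log x)^2$ and $J<\infty$. Thus $\hat\beta_n\to\beta$ and $\beta^2C_n\sim\frac12(\log n)^2$ a.s.

(c) Let $P(|\varepsilon|>x)\sim x^{-2}\exp\{(\log x)^\gamma\}$, where $0<\gamma<1$. Then $V(e^s)\sim2\gamma^{-2}s^{2-2\gamma}\exp(s^\gamma)$, so $J$ is finite if and only if $\int_1^\infty s^{2\gamma-2}ds$ is. Hence $\hat\beta_n$ is weakly consistent for all these laws, and strongly consistent exactly when $\gamma<1/2$.

Finiteness of $J$ implies $E|\varepsilon|^p<\infty$ for all $p<2$. So $\hat\beta_n$ is not strongly consistent for stable errors of index $1<\alpha<2$. The defect can be repaired without additional observations. Let $\psi=\arctan$ and consider the following one-step M-estimate (cf. Bickel [2]):

$$\tilde\beta_n=\frac{\sum_1^n(x_i-\bar x_n)\psi(y_i)}{S_n\,n^{-1}\sum_1^n\psi'(y_i)}.$$

**Theorem 4.** *Assume (1.1)–(1.4), with $M$ continuously differentiable near $\theta$ and $E|\varepsilon|^p<\infty$ for some $p>1$. For $m=1,2,4,\ldots$ and $m<n\le2m$, take $b_n=b\vee(\tilde\beta_m\wedge B)$. Use a fixed number in $[b,B]$ when $n=1$ or $S_m=0$. Then $\tilde\beta_n\to\beta$ a.s., and (1.8) holds.*

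Sections 2 and 3 contain the basic estimates and prove Theorem 2(iii). Sufficiency of $J<\infty$ is proved in Sect. 4 and necessity in Sect. 5. Section 6 completes the proofs of Theorems 3 and 4. We use the prior bounds $b,B$ throughout. We do not extend the iterated logarithm law for $x_n$, or the normal limit for $\hat\beta_n$, obtained in [13].

## 2. Recursions for the Design and Bounds for Martingale Transforms

Replacing $x$ by $\beta(x-\theta)$, we assume from now on that $\theta=0$ and $\beta=1$. The letter $K$ denotes nonrandom constants depending only on $M,b,B$ and the error law. By (1.2), $|M(x)|\le K|x|$. Put $r_k=M(x_k)-x_k$, and let $I_j$ be the set of integers in $(2^j,2^{j+1}]$. Let $\mathfrak F_k=\sigma(x_1,\varepsilon_1,\ldots,\varepsilon_k)$, and call $\{\gamma_k\}$ *predictable* if $\gamma_k$ is $\mathfrak F_{k-1}$-measurable.

Define

$$a_k=(k-1)/k,\qquad u_k=x_k-\bar x_{k-1},\qquad Z_k=ku_{k+1},\qquad W_k=S_k+Z_k^2/k,$$

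with $u_1=Z_0=W_0=0$. For any numbers $z_i$ the usual updating formulas give

$$S_k=\sum_2^ka_iu_i^2,\qquad C_k=S_k+k\bar x_k^2,\qquad \sum_1^k(x_i-\bar x_k)z_i=\sum_2^ka_iu_i(z_i-\bar z_{i-1}).\tag{2.1}$$

From (1.4) and (2.1),

$$Z_k=Z_{k-1}-y_k/b_k,\qquad Z_k^2=k(k+1)(S_{k+1}-S_k),\tag{2.2}$$

$$W_k-W_{k-1}=y_k^2/(kb_k^2)-2a_ku_ky_k/b_k.\tag{2.3}$$

The second relation in (2.2) shows that

$$\text{among any } l \text{ positive indices } k<n \text{ there is one with } Z_k^2/k\le nS_n/l.\tag{2.4}$$

The gain $b_k$ in (1.5) depends on $\varepsilon_k$. Following [13, Sect. 5], we compare it with the predictable gain $b_k^0$ obtained by replacing $\varepsilon_k$ with $0$. The coefficient of $\varepsilon_k$ in $\hat\beta_k$ is $g_k=a_ku_k/S_k$, and we put $g_k=0$ if $S_k=0$. Truncation is bounded, Lipschitz and monotone, so

$$|1/b_k-1/b_k^0|\le K\min(1,|g_k\varepsilon_k|),\qquad u_k\varepsilon_k/b_k\le u_k\varepsilon_k/b_k^0.\tag{2.5}$$

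Since $g_k^2\le(S_k-S_{k-1})/S_k^2$, we have, whenever $S_m>0$,

$$g_m^2\le1/S_m,\qquad \sum_{k>m}g_k^2\le1/S_m.\tag{2.6}$$

For the scheme of Theorem 4 we put $b_k^0=b_k$ and $g_k=0$, and then (2.5)–(2.6) hold trivially. In both schemes $S_n>0$ eventually a.s., since otherwise all the errors would be equal. Also, summing (1.4) gives

$$k(x_{k+1}+\bar\varepsilon_k)=\sum_1^k\Big(x_i-\frac{M(x_i)}{b_i}\Big)+\sum_1^k\Big(1-\frac1{b_i^0}\Big)\varepsilon_i+\sum_1^k\Big(\frac1{b_i^0}-\frac1{b_i}\Big)\varepsilon_i.\tag{2.7}$$

We use standard martingale results from [8] freely. Among them are the local convergence theorems, the conditional Borel–Cantelli lemma, and the inequalities of Doob and Rosenthal. We also use Hardy's inequality $\sum_1^n\bar z_k^2\le4\sum_1^nz_k^2$ [9].

**Lemma 1.** *In either scheme, if $E|\varepsilon|^p<\infty$ for some $1<p\le2$, then $x_n\to0$ a.s.*

*Proof.* The series $\sum\varepsilon_k/(kb_k^0)$ converges a.s., because its terms are martingale differences with summable $p$-th absolute moments. By (2.5),

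$$k^{-1}|\varepsilon_k|\,|1/b_k-1/b_k^0|\le Kk^{-1}|g_k|^{p-1}|\varepsilon_k|^p.$$

The conditional means of the right side are a.s. summable, by (2.6) and Hölder's inequality. Hence $\sum\varepsilon_k/(kb_k)$ converges a.s. Under (1.2)–(1.3), and with gains in $[b,B]$, convergence of this series implies $x_n\to0$ ([12], Lemma 5). ∎

The function $H$ is nondecreasing and $H(x)/x$ is nonincreasing. Therefore $V$ is concave, $H\le V$, and $N(x)=x^2/V(x)$ increases continuously from $0$ to $\infty$. Thus $N(c_n)=n$, $v_n$ increases, $v_n/n$ is nonincreasing, and $\log n=O(v_n)$. Moreover $J=EN(|\varepsilon|)$, and $N(x)/\Theta^2\le N(x/\Theta)\le N(x)$ for $\Theta\ge1$. Hence, for each $\Theta\ge1$,

$$J<\infty\iff\sum_nP(|\varepsilon|>\Theta c_n)<\infty.\tag{2.8}$$

**Lemma 2.** *Let $\{\gamma_i\}$ be predictable.*

(a) *If $nH(x)\le x^2$, in particular if $x=c_n$ or $x=\kappa_n$, then*

$$E\max_{k\le n}\Big|\sum_1^k\gamma_i\varepsilon_i\Big|\le4\Big\{H(x)\,E\sum_1^n\gamma_i^2\Big\}^{1/2}.$$

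(b) *If $\sum_1^n|\gamma_i|\le\Gamma$ for a constant $\Gamma$, then for $t>0$,*

$$P\Big(\sum_1^n|\gamma_i|\varepsilon_i^2>t^2\Gamma v_n\Big)\le2H(tc_n)/(t^2v_n).$$

*The right side is at most $2/t$ when $t\ge1$.*

(c) $\sum_1^n(\varepsilon_i^2/i+\bar\varepsilon_i^2)=O_p(v_n)$.

*Proof.* (a) Split $\varepsilon_i$ according as $|\varepsilon_i|\le x$ or not, and center both parts. Write $\Gamma=E\sum_1^n\gamma_i^2$. By Doob's inequality the small parts contribute at most $2(H(x)\Gamma)^{1/2}$. The large parts contribute at most $2(n\Gamma)^{1/2}H(x)/x$, which is no greater.

(b) We have $nP(|\varepsilon|>tc_n)\le H(tc_n)/(t^2v_n)$. Apply Markov's inequality to the sum truncated at $tc_n$.

(c) Split $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ at the level $(iv_n)^{1/2}$. Comparison with an integral gives $\sum_1^nH((iv_n)^{1/2})/i\le2v_n$. Therefore

$$E\sum_1^n\varepsilon_i'^2/i\le2v_n,\qquad E\sum_1^n|\varepsilon_i''|i^{-1/2}\le2v_n^{1/2}.$$

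This bounds $\sum\varepsilon_i^2/i$. For the averages, center both parts. The squared averages of the small parts have total expectation at most $4v_n$. To the large parts apply the inequality $(\sum_1^n\bar z_k^2)^{1/2}\le2^{1/2}\sum_1^n|z_i|i^{-1/2}$, which follows from Minkowski's. ∎

Parts (a) and (b) also apply, conditionally on $\mathfrak F_m$, to $\varepsilon_{m+1},\ldots,\varepsilon_{m+n}$.

## 3. Strong Laws for Martingale Transforms When $J$ Is Finite

**Lemma 3.** *If $J<\infty$, then $V$ is slowly varying. If $V$ is slowly varying, then $H(x)/V(x)\to0$, $c_n$ is regularly varying with index $1/2$, $E|\varepsilon|^p<\infty$ for all $0<p<2$, and*

$$\sum_1^nL(c_k)/k\sim2v_n.\tag{3.1}$$

*Proof.* Since $xV'(x)=H(x)$ and $V(2x)-V(x)\ge H(x)\log2$, slow variation of $V$ is equivalent to $H/V\to0$. Both $V(x)$ and $x/V(x)$ are nondecreasing, so

$$\min(\varepsilon^2,x|\varepsilon|)/V(x)\le N(|\varepsilon|).$$

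The first assertion now follows by dominated convergence.

If $H/V\to0$, then $xN'(x)/N(x)\to2$, whence $\log(c_{k+1}/c_k)\sim1/(2k)$. The moment assertion follows from $P(|\varepsilon|>x)\le V(x)/x^2$. Finally, Fubini's theorem gives $\int_0^xL(t)\,dt/t=V(x)-H(x)\sim V(x)$. Cutting this integral at the points $c_k$ and using the monotonicity of $L$ yields (3.1). ∎

The truncation in the next proof goes back to Feller [5].

**Lemma 4.** *Let $J<\infty$, let $\{\gamma_k\}$ be predictable, and put $Q_n=\sum_1^n\gamma_k\varepsilon_k$ and $\Gamma_n=\sum_1^n\gamma_k^2$. The following hold almost surely.*

(i) $\sum_1^n\varepsilon_k^2/k\sim2v_n$.

(ii) $Q_n=o(\Gamma_n+v_n)$.

(iii) *If the $|\gamma_k|$ are bounded by a constant, then $Q_n=o(c_n)$ and*

$$\sum_1^n(Q_k/k)^2=\sum_1^n\gamma_k^2\varepsilon_k^2/k+o(v_n).$$

(iv) *If $\sum_{I_j}\gamma_k^2\le1$ for every $j$, then $\sum_{I_j}|\gamma_k|\varepsilon_k^2=\rho_j2^{j/2}v_{2^j}$ with $\sum\rho_j^2<\infty$.*

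*Proof.* Put

$$\varepsilon_k'=\varepsilon_k1_{[|\varepsilon_k|\le c_k]},\quad \zeta_k=\varepsilon_k'-E\varepsilon_k',\quad \sigma_k^2=L(c_k),\quad \phi_k=E\varepsilon_k'^4,\quad \mu_k=E[|\varepsilon|;|\varepsilon|>c_k].$$

By (2.8), $\varepsilon_k=\varepsilon_k'$ eventually. By regular variation,

$$x\sum_{k<N(x)}c_k^{-1}+x^4\sum_{k\ge N(x)}c_k^{-4}\le K(1+N(x)).$$

Taking $x=|\varepsilon|$ and integrating gives

$$\sum\mu_k/c_k<\infty,\qquad\sum\phi_k/c_k^4<\infty.\tag{3.2}$$

Also $\int_0^\infty(L/V)^2dx/x\le\int_0^\infty L\,d(-1/V)=\int_0^\infty dL/V=J$. With $\sigma_0=0$, it follows that

$$\sum_i(\sigma_i^2-\sigma_{i-1}^2)/v_i\le J,\qquad\sum_j(\sigma_{2^j}^2/v_{2^j})^2<\infty.\tag{3.3}$$

The sequence $\mu_k/c_k$ is monotone and summable, so $k\mu_k/c_k\to0$. Hence $\sum\mu_k^2/v_k<\infty$, and Kronecker's lemma gives

$$\sum_1^n(\varepsilon_k-\zeta_k)^2=o(v_n).\tag{3.4}$$

(i) By (3.2), $\sum(\varepsilon_k'^2-\sigma_k^2)/(kv_k)$ converges. Use Kronecker's lemma and (3.1).

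(ii) We have

$$\sum_k\frac{\gamma_k^2\sigma_k^2}{(\Gamma_k+v_k)^2}\le\sum_i(\sigma_i^2-\sigma_{i-1}^2)\sum_{k\ge i}\frac{\gamma_k^2}{(\Gamma_k+v_i)^2}\le J.$$

Thus $\sum\gamma_k\zeta_k/(\Gamma_k+v_k)$ converges. Use Kronecker's lemma, (3.4) and the Schwarz inequality.

(iii) Rosenthal's inequality bounds the fourth moment of $\max_{k\in I_j}|\sum_{2^j<i\le k}\gamma_i\zeta_i|$ by a constant times $(2^j\sigma_{2^{j+1}}^2)^2+\sum_{I_j}\phi_k$. After division by $c_{2^j}^4$ these bounds are summable, by (3.2)–(3.3). Since $\sum_{i\le j}c_{2^i}=O(c_{2^j})$, this and (3.4) give $Q_n=o(c_n)$. Next,

$$\sum_1^n\frac{Q_k^2}{k(k+1)}=\sum_1^n\frac{\gamma_k^2\varepsilon_k^2}k+2\sum_1^n\frac{Q_{k-1}}k\gamma_k\varepsilon_k-\frac{Q_n^2}{n+1}.\tag{3.5}$$

If $\Sigma_n$ is the left side, the middle term on the right is $o(\Sigma_n+v_n)$ by (ii). By (i), $\Sigma_n=O(v_n)$, and the assertion follows.

(iv) We have $\sum_{I_j}|\gamma_k|\sigma_k^2\le2^{j/2}\sigma_{2^{j+1}}^2$, which is covered by (3.3). The second moment of $\sum_{I_j}|\gamma_k|(\varepsilon_k'^2-\sigma_k^2)$, divided by $2^jv_{2^j}^2$, is at most

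$$2^j\phi_{2^{j+1}}/c_{2^j}^4\le K\sum_{I_{j+1}}\phi_k/c_k^4.$$

This is summable by (3.2). ∎

## 4. Consistency of $\hat\beta_n$ and Proof of Theorems 2(i) and 3(i)

We begin with a statement about a single sample path. Let $m=m(n)$ be the power of $2$ with $2m\le n<4m$.

**Lemma 5.** *In either scheme, let $V$ be slowly varying and let $x_k\to0$. Suppose that, as $n\to\infty$ along some sequence,*

$$\sum_{i\le m/2}\varepsilon_i^2/i\ge v_n\quad\text{eventually},\tag{4.1}$$

$$n|\bar\varepsilon_n|+\max_{k\le n}\Big|\sum_1^k\varepsilon_i/b_i^0\Big|=o(c_n),\tag{4.2}$$

$$\sum_1^nx_i\varepsilon_i=o(C_n+v_n),\qquad\max_{k\le m}\Big|\sum_1^ka_iu_i\varepsilon_i/b_i^0\Big|=o(S_m+v_n),\tag{4.3}$$

$$S_m^{1/2}\sum_{m<i\le2m}|g_i|\varepsilon_i^2=o(n^{1/2}v_n).\tag{4.4}$$

*Then, along that sequence, $C_n+v_n\le KS_n$ eventually and $\hat\beta_n\to1$.*

*Proof.* By (2.4) there is $k\in[m/2,m)$ with $W_k\le3S_m$. Sum (2.3) and use the second inequality in (2.5):

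$$3S_m\ge B^{-2}\sum_1^ky_i^2/i-K(S_mC_m)^{1/2}-2\sum_1^ka_iu_i\varepsilon_i/b_i^0.$$

Now $y_i^2\ge\frac12\varepsilon_i^2-M(x_i)^2$, and $\sum_1^nM(x_i)^2/i=o(\log n)=o(v_n)$. So (4.1), (4.3) and $S_m\le C_m$ give, for large $n$,

$$v_n^2\le KS_mC_n.\tag{4.5}$$

In particular $v_n\le KC_n$. Thus $C_n\to\infty$, and $\sum_1^nr_i^2=o(C_n)$.

By (2.4), choose $k_1\in[m,5m/4)$ and $k_2\in[7m/4,2m)$ with $Z_{k_1}^2+Z_{k_2}^2\le KnS_n$. By (2.2),

$$Z_{k_1}-Z_{k_2}=\sum_{k_1<i\le k_2}\{\bar x_n+(x_i-\bar x_n)+r_i+\varepsilon_i\}/b_i.$$

Using (2.5), (4.2) and (4.4), we obtain

$$n|\bar x_n|\le K(nS_n)^{1/2}+o((nC_n)^{1/2})+o(c_n)+o(n^{1/2}v_nS_m^{-1/2}).$$

By (4.5), the last two terms are $o((nC_n)^{1/2})$. Hence $C_n=S_n+n\bar x_n^2\le KS_n+o(C_n)$, which proves the first assertion. The second follows from

$$S_n(\hat\beta_n-1)=\sum_1^nx_i\varepsilon_i-n\bar x_n\bar\varepsilon_n+\sum_1^n(x_i-\bar x_n)r_i=o(C_n+v_n).\qquad∎$$

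*Proof of Theorem 2(i).* By Lemmas 1 and 3, $x_n\to0$ a.s. Lemma 4 gives (4.1)–(4.4) a.s.; for (4.4) take $\gamma_k=S_{2^j}^{1/2}g_k$ on $I_j$ and use (2.6). Hence $\hat\beta_n\to1$, and $C_n+v_n\le KS_n$ eventually.

By Lemma 4(ii), $\sum_1^ka_iu_i\varepsilon_i=o(S_k)$. Taking differences shows that $g_k\varepsilon_k\to0$, so $b_k^0\to1$ as well.

Divide each of the three sums in (2.7) by $k$, square, and sum over $k<n$. The first contributes $o(C_n)$ by Hardy's inequality. The second contributes $o(v_n)$ by Lemma 4(i) and (iii). For $k\in I_j$, (2.5) and Lemma 4(iv) bound the third sum by

$$K(2^jv_{2^j})^{1/2}\rho_j',\qquad\text{where}\quad\rho_j'=\sum_{i\le j}2^{(i-j)/2}\rho_i,$$

after finitely many $\rho_i$ are modified. Since $\sum\rho_j'^2<\infty$, Kronecker's lemma shows that its contribution is at most $K\sum_{2^j<n}v_{2^j}\rho_j'^2=o(v_n)$.

Thus $\sum_{k<n}(x_{k+1}+\bar\varepsilon_k)^2=o(C_n+v_n)$. By Lemma 4(i) and (iii), $\sum_{k<n}\bar\varepsilon_k^2\sim2v_n$. Both relations in (1.7) follow. ∎

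*Proof of Theorem 3(i).* Again $x_n\to0$ a.s., and $H(c_n)=o(v_n)$. By Lemma 5 and the subsequence criterion, it suffices to verify (4.1)–(4.4) in probability.

The sum $\sum_1^nk^{-1}\varepsilon_k^21_{[|\varepsilon_k|\le c_k]}$ has mean asymptotic to $2v_n$, by (3.1). Its variance is at most

$$2E[\varepsilon^4/N(|\varepsilon|);|\varepsilon|\le c_n]\le2v_nH(c_n)=o(v_n^2).$$

This gives (4.1). Lemma 2(a) gives (4.2). Lemma 2(b), with (2.6) and small $t$, gives (4.4).

For (4.3), let $\gamma_i,Q_k,\Gamma_n$ be as in Lemma 4. Partition according to $4^jv_n\le\Gamma_n+v_n<4^{j+1}v_n$, and apply Lemma 2(a) to $\gamma_i1_{[\Gamma_i\le4^{j+1}v_n]}$. For each $\delta>0$ this yields

$$P\Big\{\max_{k\le n}|Q_k|>\delta(\Gamma_n+v_n)\Big\}\le8\delta^{-1}\sum_{j\ge0}2^{-j}\{H(c_n)/v_n\}^{1/2}\to0.$$

Finally, if $L$ is slowly varying then $H\sim L$ ([6], VIII.9), and $V$ is slowly varying by Karamata's theorem. ∎

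## 5. The Effect of a Large Error and Proof of Theorem 2(ii)

In this section the gains are given by (1.5) and $J=\infty$, so that $E\varepsilon^2=\infty$. Put $\eta=\min(10^{-3},1-b,B-1)$. Fix $k_0\ge2$, and let $G$ be the event that for all $k\ge k_0$,

$$S_k>0,\qquad|\hat\beta_k-1|\le\eta,\qquad|r_k|\le\eta|x_k|,\qquad|\bar x_k|\le1.$$

It suffices to prove that $P(G)=0$ for every $k_0$. We shall show that on $G$ the cost is $O_p(v_n)$, and that an error much larger than $c_n$ is then likely to displace the slope estimate.

Write $\delta_k=b_k-1$ and $w_k=\varepsilon_k+r_k$. On $G$ we have $b_k=\hat\beta_k$ for $k\ge k_0$, and (2.1) gives

$$S_i\delta_i-S_{i-1}\delta_{i-1}=a_iu_i(w_i-\bar w_{i-1})\qquad(i>k_0).\tag{5.1}$$

**Lemma 6.** *On $G$, for $k_0\le l<k$ and with sums over $l<i\le k$,*

$$|W_k-W_l|\le K\Big\{S_k+\sum y_i^2/i+\sum|u_i|(|x_i|+|\bar w_{i-1}|)+\Big|\sum\delta_{i-1}a_iu_i\varepsilon_i\Big|\Big\}.$$

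*Proof.* By (5.1),

$$a_iu_iy_i=S_i(b_i-b_{i-1})+a_iu_i(x_i+\bar w_{i-1}+\delta_{i-1}u_i).$$

In view of (2.3), only $\sum S_i(b_i-b_{i-1})/b_i$ remains to be bounded. It differs from $\sum S_i\log(b_i/b_{i-1})$ by at most $K\sum S_i(\delta_i-\delta_{i-1})^2$. Summation by parts bounds the logarithmic sum in absolute value by $KS_k$. Finally, (5.1) yields

$$\sum S_i(\delta_i-\delta_{i-1})^2=S_k\delta_k^2-S_l\delta_l^2+\sum\delta_{i-1}^2a_iu_i^2-2\sum\delta_{i-1}a_iu_i(w_i-\bar w_{i-1}),$$

and each term on the right has the required bound. ∎

The dependence of $b_i$ on $\varepsilon_i$ creates a drift which might hold the levels near a wrong value. The next lemma shows that this is unlikely.

**Lemma 7.** *Let $t$ be a sufficiently large integer, let $m\ge m_0(t)$, and let $\Gamma\ge v_m$ be a constant. On the event $[m\bar x_m^2\ge t^5\Gamma]$,*

$$P(G\cap[S_{4t^3m}\le\Gamma]\mid\mathfrak F_m)\le K/t.$$

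*Proof.* Probabilities and expectations below are conditional on $\mathfrak F_m$. Put $d=\bar x_m$, $q=t^3m$ and $G'=G\cap[S_{4q}\le\Gamma]$. We may suppose that $m\ge k_0$ and $|d|\le1$. Since $m(\bar x_{4q}-d)^2\le S_{4q}$, on $G'$ we have

$$\sum_1^{4q}(x_i-d)^2\le(1+4t^3)\Gamma\le5md^2/t^2.\tag{5.2}$$

Let $\xi$ be the largest $x\in[0,c_m]$ with $mL(x)\ge tx^2$, and put $\ell=L(\xi)\le v_m$. For fixed $t$, $\ell\to\infty$ as $m\to\infty$. If $\xi<x\le c_m$, then

$$E[|\varepsilon|;x/2<|\varepsilon|\le x]\le2L(x)/x\le2tx/m.$$

Sum this over $x=2^{-i}c_m>\xi$ and add $H(c_m)/c_m\le c_m/m$. The result is

$$E[|\varepsilon|;|\varepsilon|>\xi]\le5tc_m/m\le5t^{-3/2}|d|.\tag{5.3}$$

*A lower bound for $S_{3m}$.* Let $s=\lambda^2\ell^2/(md^2)$, where $\lambda\in(0,1)$ is a constant to be chosen. Then $s\le\lambda\ell$. Outside an event of probability $K/t$,

$$\sum_{m<i\le2m}\varepsilon_i^2\ge\frac{m\ell}2,\qquad\max_{k\le3m}\Big|\sum_{m<i\le k}1_{[S_i\le s]}a_iu_i\varepsilon_i/b_i^0\Big|\le\lambda\ell.\tag{5.4}$$

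The first inequality follows from Chebyshev's inequality after truncation at $\xi$. The second follows from Lemma 2(a), because $(sv_m)^{1/2}\le t^{-5/2}\lambda\ell$.

Suppose that $G'$ and (5.4) hold and that $S_{3m}\le s$. By (2.4), some $k\in[2m,3m)$ has $W_k\le4s$. By (5.2),

$$\sum_{m<i\le k}|u_iM(x_i)|\le K(smd^2)^{1/2}=K\lambda\ell.$$

Summing (2.3) over $(m,k]$ and using (2.5), we obtain $m^{-1}\sum_{m<i\le2m}y_i^2\le K\lambda\ell$. But the left side is at least $\ell/4-Kd^2\ge\ell/5$ when $m$ is large. This is a contradiction for a small $\lambda$ not depending on $t$. Fixing such a $\lambda$, we have $P(G'\cap[S_{3m}\le s])\le K/t$.

*The later drift.* On $G'$, (2.4) provides $k_1\in[q,2q)$ and $k_2\in[3q,4q)$ with

$$|Z_{k_1}|+|Z_{k_2}|\le K(q\Gamma)^{1/2}\le Kq|d|t^{-4}.$$

On $G$ we can write $M(x_i)/b_i=\omega_ix_i$ with $\frac12\le\omega_i\le2$. By (5.2),

$$\Big|\sum_{k_1<i\le k_2}M(x_i)/b_i\Big|\ge q|d|(\tfrac12-Kt^{-5/2}).$$

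For large $t$, (2.2) therefore forces $|\sum_{k_1<i\le k_2}\varepsilon_i/b_i|\ge q|d|/4$ on $G'$. By (2.5), this last quantity is at most

$$2\max_{k\le4q}\Big|\sum_{q<i\le k}\varepsilon_i/b_i^0\Big|+K\sum_{q<i\le4q}\big\{|g_i|\varepsilon_i^21_{[|\varepsilon_i|\le\xi]}+|\varepsilon_i|1_{[|\varepsilon_i|>\xi]}\big\}.$$

Use Lemma 2(a), the inequality $v_{3q}\le3t^3v_m$, (2.6) and (5.3). The expectation of the bound over $[S_{3m}>s]$ is at most

$$K\{(qt^3v_m)^{1/2}+\ell(q/s)^{1/2}+qt^{-3/2}|d|\}\le Kq|d|t^{-3/2}.$$

Markov's inequality finishes the proof. ∎

**Lemma 8.** *Let $X_k=\frac12C_k+kx_{k+1}^2$. Then $X_n1_G=O_p(v_n)$.*

*Proof.* All $O_p$ statements in this proof are restricted to $G$. Let

$$\tau=\min\{k:S_k>v_n\}\wedge(n+1).$$

Then $[\tau\le i]\in\mathfrak F_{i-1}$, $S_{\tau-1}\le v_n$, and $\tau\to\infty$ a.s. as $n\to\infty$.

Fix a large integer $t$, and let $m$ be the first $k$ with $k\bar x_k^2\ge t^5v_n$. This is a stopping time, and it exceeds $m_0(t)$ with probability tending to 1. If $m\ge\tau$, then $C_{\tau-1}\le(1+t^5)v_n$. If $m<\tau$, Lemma 7 shows that on $G$ we have $\tau\le4t^3m$, outside an event of probability $K/t+o(1)$. In that case

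$$(m-1)\bar x_{m-1}^2<t^5v_n,\qquad(m-1)(\bar x_{\tau-1}-\bar x_{m-1})^2\le S_{\tau-1}\le v_n,$$

so $C_{\tau-1}\le Kt^8v_n$. Thus $C_{\tau-1}=O_p(v_n)$.

Now apply Lemma 6 with $l=k_0$ and $k=\tau-1$. By Lemma 2(c) and Hardy's inequality, $\sum_{i<\tau}(y_i^2/i+\bar w_i^2)=O_p(v_n)$. The martingale term is $O_p(v_n)$ by Lemma 2(a). Hence $W_{\tau-1}=O_p(v_n)$. Since $x_\tau=\bar x_{\tau-1}+Z_{\tau-1}/(\tau-1)$, we obtain

$$X_{\tau-1}=O_p(v_n).\tag{5.5}$$

It remains to treat $\tau\le k\le n$. From (1.4),

$$X_i-X_{i-1}=\tfrac32x_i^2-2x_iy_i/b_i+y_i^2/(ib_i^2).$$

On $G$ we have $2x_iM(x_i)/b_i\ge1.9x_i^2$. So, once $\tau$ is large, (2.5) gives

$$X_k\le X_{\tau-1}+K\sum_1^n\varepsilon_i^2/i+2\Big|\sum_{i=\tau}^kx_i\varepsilon_i/b_i^0\Big|+K\sum_{i=\tau}^k|x_ig_i|\varepsilon_i^2.\tag{5.6}$$

Let $T\ge1$. Suppose that $X_{\tau-1}\le Tv_n$ and that $k\in[\tau,n]$ is the first index with $X_k>Tv_n$. Then $C_k\le2X_{k-1}\le2Tv_n$. We may therefore insert the predictable indicator of $[C_i\le2Tv_n]$ in the last two sums of (5.6).

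With this indicator, $\sum x_i^2\le2Tv_n$. Also $\sum|x_ig_i|\le2T^{1/2}$, because $\sum_{i\ge\tau}g_i^2\le2/v_n$ by (2.6). By Lemma 2 and (5.5), the right side of (5.6) is then $O_p(T^{1/2}v_n)$, uniformly in $T$. The upper limit in $n$ of the probability that it exceeds $Tv_n$ thus tends to $0$ as $T\to\infty$. ∎

For $T\ge1$ define the event

$$A_n=[X_{n-1}\le Tv_n,\ (n-1)|\bar\varepsilon_{n-1}|\le Tc_n]\in\mathfrak F_{n-1}.$$

**Lemma 9.** *For each $T$ there is $\Theta\ge1$ such that, for all large $n$,*

$$P(G\mid\mathfrak F_n)\le\tfrac12\quad\text{on}\quad A_n\cap[|\varepsilon_n|>\Theta c_n].$$

*Proof.* Changing signs if necessary, let $Y=\varepsilon_n>\Theta c_n$. Let $h\in(0,1)$ be a small constant, fixed below, and put $n'=n+\lfloor hn\rfloor$. Here $o(\cdot)$ refers to $\Theta,n\to\infty$ with $T$ and $h$ fixed, and is uniform over the sample points considered.

On $A_n$ we have $C_n=o(Y^2/n)$ and $|Z_{n-1}|+|M(x_n)|=o(Y)$. Hence $Z_n=-(1+o(1))Y/b_n$. Let $\nu$ be the smaller of $n'$ and the first $k\ge n$ with $Z_k\notin[-2Y,-Y/2]$. On $G$, $\nu>n$. Since $\bar x_i-\bar x_{i-1}=u_i/i$, for $n<i\le\nu$ we have

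$$\frac Y{4n}\le-u_i\le\frac{2Y}n,\qquad|x_i|\le\frac{5Y}n,\qquad S_i\le\frac{5hY^2}n.\tag{5.7}$$

By Lemma 2(a) and (b), with conditional probability at least $\frac12$ the following hold for all $n<k\le\nu$, the sums being over $n<i\le k$:

$$\sum\varepsilon_i=o(Y),\qquad\sum\varepsilon_i^2=o(Y^2),\qquad\Big|\sum a_iu_i\varepsilon_i\Big|+\Big|\sum\delta_{i-1}a_iu_i\varepsilon_i\Big|=o(Y^2/n).\tag{5.8}$$

We show that (5.8) and $G$ cannot both hold. If they do, then for $n<i\le\nu$ the sum $(i-1)\bar w_{i-1}$ differs from $Y$ by at most $5\eta hY+o(Y)$. Therefore

$$Y/(3n)\le\bar w_{i-1}\le2Y/n.\tag{5.9}$$

Lemma 6 and (5.7)–(5.9) give $|Z_\nu^2/\nu-Z_n^2/n|\le KhY^2/n$. Fix $h$ so small that this implies $Y/2<|Z_\nu|<2Y$. Since $Z_\nu-Z_{\nu-1}=o(Y)$, $Z_\nu$ is negative. So $Z$ has not left the interval, and $\nu=n'$.

Now sum (5.1), using (5.7)–(5.9) and $a_i\ge\frac12$:

$$S_{n'}\delta_{n'}-S_n\delta_n=\sum_{n<i\le n'}a_iu_i(\varepsilon_i+r_i-\bar w_{i-1})\ge\Big(\frac1{24}-10\eta-o(1)\Big)\frac{hY^2}n.$$

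On $G$ the left side is at most $10\eta hY^2/n$. As $20\eta<1/24$, this is impossible. ∎

The final averaging step is of a kind familiar from Kesten [10] and Erickson [3].

*Proof of Theorem 2(ii).* Suppose that $\pi=P(G)>0$. By Lemmas 8 and 2(a), choose $T$ so that $P(G\setminus A_n)\le\pi/4$ for all large $n$. Take $\Theta$ from Lemma 9.

Since $P(G\mid\mathfrak F_n)\to1$ a.s. on $G$, only finitely many of the events $A_n\cap[|\varepsilon_n|>\Theta c_n]$ occur there. By the conditional Borel–Cantelli lemma,

$$\sum_n1_{A_n}P(|\varepsilon|>\Theta c_n)<\infty\quad\text{a.s. on }G.$$

Choose $G^*\subset G$ with $P(G^*)\ge\pi/2$ on which this series is bounded. Then $P(G^*\cap A_n)\ge\pi/4$ for large $n$. Integrating over $G^*$ gives $\sum P(|\varepsilon|>\Theta c_n)<\infty$, which contradicts (2.8). ∎

## 6. Asymptotic Distribution of $x_n$ and Proof of Theorems 3(ii) and 4

In this section $R$ denotes a.s. finite random variables that do not depend on $n$. Note that $\kappa_n^2/n=H(\kappa_n)$ is nondecreasing.

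**Lemma 10.** *In either scheme, suppose that $x_n\to0$, $b_n\to1$ and $b_n^0\to1$ a.s. Suppose also that*

$$\sum_1^n|\varepsilon_i|\min(1,|g_i\varepsilon_i|)\le R+R_n,$$

*where $R_n\ge0$ and $ER_n=o(\kappa_n)$. Then (1.8) holds.*

*Proof.* By Lemma 2(a) with $x=\kappa_n$, we have $nE|\bar\varepsilon_n|\le4\kappa_n$. By the same lemma, bounded convergence and (2.5), the last two sums in (2.7) are together bounded by $R+R_k'$, where $R_k'\ge0$ and $ER_k'=o(\kappa_k)$.

Put $D_k=\sum_1^k|x_i|$. For each $\delta>0$, the first sum in (2.7) is bounded by $\delta D_k+R$, with $R$ depending on $\delta$. Taking $\delta=\frac14$ gives

$$D_{k+1}\le\Big(1+\frac1{4k}\Big)D_k+\frac{k|\bar\varepsilon_k|+R_k'+R}k.$$

Iterating, and using $\kappa_k\le(k/n)^{1/2}\kappa_n$, we obtain

$$D_n\le Kn^{1/4}\Big\{R+\sum_{k<n}k^{-5/4}(k|\bar\varepsilon_k|+R_k')\Big\}=O_p(\kappa_n).$$

Since $\delta$ is arbitrary, the first sum in (2.7) is also $o_p(\kappa_k)$. ∎

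*Proof of Theorem 3(ii).* By Sect. 4, almost surely $x_n\to0$, $b_n\to1$, $b_n^0\to1$, and $S_n\ge\lambda v_n$ eventually, for some constant $\lambda>0$.

The function $\chi(g)=E\min(|\varepsilon|,g\varepsilon^2)=gH(1/g)$ is concave and nondecreasing. Let $m=2^j$. On $[S_m\ge\lambda v_m]$, the average of $|g_i|$ over $I_j$ is at most $K/c_m$, by (2.6). By Jensen's inequality,

$$E\Big\{1_{[S_m\ge\lambda v_m]}\sum_{I_j}|\varepsilon_i|\min(1,|g_i\varepsilon_i|)\Big\}\le m\chi(K/c_m)\le KmH(c_m)/c_m.$$

Now $c_m^2/\kappa_m^2\ge v_m/H(c_m)\to\infty$, and $H(x)/x$ is regularly varying with index $-1$. So the right side is $o(mH(\kappa_m)/\kappa_m)=o(\kappa_m)$. Summing over $j$ verifies the hypothesis of Lemma 10, and (1.8) follows.

Since $nL(\kappa_n)\sim\kappa_n^2$, the ratio $n\bar\varepsilon_n/\kappa_n$ is asymptotically standard normal ([6], XVII.5). ∎

*Proof of Theorem 4.* By Lemma 1, $x_n\to0$ a.s. Put

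$$\Psi(x)=E\psi(M(x)+\varepsilon),\qquad e_i=\psi(y_i)-\Psi(x_i).$$

The $e_i$ are bounded martingale differences. The function $\Psi$ is continuously differentiable near $0$, and

$$n^{-1}\sum_1^n\psi'(y_i)\to E\psi'(\varepsilon)=\Psi'(0)>0\quad\text{a.s.}$$

If $S_n\to\infty$, the mean value theorem gives, as in [13, Theorem 6],

$$\sum_1^n(x_i-\bar x_n)\{\Psi(x_i)-\Psi(\bar x_n)\}=(\Psi'(0)+o(1))S_n.$$

Consistency therefore follows once we show that, almost surely,

$$S_n\to\infty,\qquad\sum_1^n(x_i-\bar x_n)e_i=o(S_n).\tag{6.1}$$

Lemma 10, with $g_i=0$, then gives (1.8).

*Finite variance.* Lemmas 4 and 5 give $C_n+\log n=O(S_n)$. By the martingale strong law and the iterated logarithm bound for bounded martingale differences, the sum in (6.1) is $o(C_n)+O((C_n\log\log n)^{1/2})=o(S_n)$.

*Infinite variance.* The identity (3.5), applied to the $e_i$, and the martingale strong law give $\sum_1^n\bar e_k^2=O(\log n)$. By (2.1), the sum in (6.1) is then $o(S_n)+O((S_n\log n)^{1/2})$ on $[S_n\to\infty]$. So it suffices to prove that $S_n/\log n\to\infty$.

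Fix $\Gamma>0$. Let $m=2^j$ be so large that $\bar x_m$ and all later levels lie in an interval on which $|M'|\le2$. Suppose that $S_{2m}-S_m\le\Gamma$. Then

$$\sum_{I_j}|M(x_i)-M(\bar x_m)|\le4\sum_{I_j}|u_i|\le K(m\Gamma)^{1/2}.$$

By (2.2), $\sum_{m\le k<2m}Z_k^2\le4m^2\Gamma$. So at least $m/4$ indices $k\in[3m/2,2m)$ have $|Z_k|\le4(m\Gamma)^{1/2}$. The gain is constant on $I_j$, and hence each of these indices satisfies

$$\Big|\sum_{m<i\le k}\varepsilon_i+(k-m)M(\bar x_m)-b_{m+1}Z_m\Big|\le K(m\Gamma)^{1/2}.\tag{6.2}$$

Let $F_j\in\mathfrak F_{2m}$ be the event that (6.2) holds for at least $m/4$ indices $k\in[3m/2,2m)$. Esseen's concentration inequality [4] states that

$$\sup_aP(|\varepsilon_1+\cdots+\varepsilon_l-a|\le z)\le Kz\{l\,E\min((\varepsilon_1-\varepsilon_2)^2,z^2)\}^{-1/2}.$$

Since the variance is infinite, this and Markov's inequality show that $P(F_j\mid\mathfrak F_m)\to0$ uniformly. By the martingale strong law, the indices $j$ for which $F_j$ occurs have density zero a.s. Consequently $\liminf_jS_{2^j}/j\ge\Gamma$. As $\Gamma$ is arbitrary, $S_n/\log n\to\infty$ a.s. ∎

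## References

1. Anbar, D.: A stochastic Newton-Raphson method. J. Statist. Plann. Inference **2**, 153–163 (1978)
2. Bickel, P.J.: One-step Huber estimates in the linear model. J. Amer. Statist. Assoc. **70**, 428–434 (1975)
3. Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc. **185**, 371–381 (1973)
4. Esseen, C.G.: On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete **9**, 290–308 (1968)
5. Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. **68**, 257–262 (1946)
6. Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. New York: Wiley 1971
7. Goodsell, C.A., Hanson, D.L.: Almost sure convergence for the Robbins-Monro process. Ann. Probability **4**, 890–901 (1976)
8. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. New York: Academic Press 1980
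9. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd ed. Cambridge: Cambridge University Press 1952
10. Kesten, H.: The limit points of a normalized random walk. Ann. Math. Statist. **41**, 1173–1205 (1970)
11. Klass, M.J.: Toward a universal law of the iterated logarithm, Part I. Z. Wahrscheinlichkeitstheorie verw. Gebiete **36**, 165–178 (1976)
12. Lai, T.L., Robbins, H.: Adaptive design and stochastic approximation. Ann. Statist. **7**, 1196–1221 (1979)
13. Lai, T.L., Robbins, H.: Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. Z. Wahrscheinlichkeitstheorie verw. Gebiete **56**, 329–360 (1981)
14. Lai, T.L., Wei, C.Z.: Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist. **10**, 154–166 (1982)
15. Liu, Z.: Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831 (2026)
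16. Venter, J.H.: An extension of the Robbins-Monro procedure. Ann. Math. Statist. **38**, 181–190 (1967)
17. Wei, C.Z.: Multivariate adaptive stochastic approximation. Ann. Statist. **15**, 1115–1130 (1987)
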